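# MEMORY CONDITIONS FOR CONVERGENCE OF CONJUGATE GRADIENT ALGORITHMS WITH EXACT LINE SEARCHES

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the algorithms on $E^n$ that use exact line searches, choose each direction from the current point and gradient and the $m\ge1$ preceding ones, without function values, and reproduce the conjugate gradient iterates on quadratics. It is shown that $n\le m+2$ is necessary and sufficient for some such algorithm to approach the maximum value, in every infinite run, on every concave problem that has a Lipschitz gradient and an optimal point. When $n\ge m+3$ they all fail on one $C^\infty$ concave function, from one starting point. As examples, with exact line searches and no periodic restart, the Fletcher–Reeves, Polak–Ribière, Hestenes–Stiefel, Dai–Yuan and Hager–Zhang methods fail in four variables, and limited memory BFGS with $m$ pairs fails in $m+3$. Access to function values, or to the starting point, removes the obstruction.

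## Background and Summary

In 1968 Zangwill [21] reduced the convergence of a nonlinear programming algorithm to two conditions. Condition I requires, in essence, that the points stay in a compact set whenever a solution exists. Condition II requires a continuous measure of progress. In his applications to line search methods Condition II is proved, while Condition I is secured by a compactness assumption on the problem. The theory of conjugate gradient methods has largely followed this practice. Zoutendijk [22], for example, showed that the Fletcher–Reeves gradients tend to zero along a subsequence. For a concave objective with compact level sets, the values then tend to the maximum. Without compactness, small gradients do not force this conclusion [20].

For the gradient method with bounded Armijo steps the assumption is unnecessary, since that method converges on any continuously differentiable concave problem having a solution [2]. Is the same true of conjugate gradient methods? If one formula fails, can a better formula be found? Zangwill asked what algorithms have in common. What these methods have in common is their behavior on quadratics. This paper shows that this behavior, together with the length of the memory, decides both questions.

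Suppose that an algorithm makes exact line searches, sees only the current point and gradient and the $m$ before them, and agrees with the conjugate gradient method on quadratics. Theorem 3 shows that, if $n\ge m+3$, it fails on a smooth concave problem that has a solution. The points leave every compact set, and the values stay a fixed amount below the maximum. No continuity or particular formula is assumed, and the same problem serves for all of these algorithms. Theorem 1 shows that the bound on $n$ is exact.

The idea is to build a path on which every $m+1$ consecutive points and gradients also occur in a conjugate gradient run on some quadratic. The algorithm then has no choice but to follow the path.

Earlier examples differ in their hypotheses or their conclusions. The failures found by Thompson [19], Powell [18], Mascarenhas [11] and Diao [6] involve objectives that lack concavity or smoothness. Diao's example treats a class of BFGS-type methods on an unbounded path. For smooth concave objectives, Bolte and Pauwels [1] showed that the points produced by steepest ascent need not converge, although in their example the values do. Nemirovski and Yudin [13] and Das Gupta et al. [5] showed that particular conjugate gradient formulas can be slow on strongly concave problems.

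Three tools are borrowed. Fitting a quadratic to a prescribed run goes back to Hestenes and Stiefel [9]. Smoothing an envelope of tangent planes is a standard way to build examples. The safeguard in Theorem 1, a search toward a fixed anchor point, is Nemirovski's idea (see [13], and [10] for a related test).

## The Algorithm as a Direction Rule

Consider the problem

$$(P)\qquad \text{maximize } f(x),\quad x\in E^n .$$

Call (P) a *smooth concave problem* if $f$ is concave, $\nabla f$ has a Lipschitz constant $L$, and $f$ attains its maximum $f^*$ at some point $x^*$.

For points $x_0,x_1,\dots$ write $g_k=\nabla f(x_k)$ and $s_k=x_{k+1}-x_k$. Fix $m\ge1$. The *window* $W_k$ is the list of pairs $(x_j,g_j)$ with $\max(0,k-m)\le j\le k$.

A *rule of memory $m$* is a point to set map $D$. To each window that can occur with $g_k\neq0$ it assigns a nonempty set of directions $d$ satisfying $\langle g_k,d\rangle>0$.

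The procedure stops if $g_k=0$. Otherwise it selects $d_k\in D(W_k)$ and takes for $x_{k+1}$ a maximizer of $f$ on the ray $x_k+\tau d_k$, $\tau\ge0$. It also stops if the ray has no maximizer. Any sequence so generated is a *run*.

Along a run put

$$q_k=g_k/|g_k|^2,\qquad \sigma_k=\langle g_k,s_k\rangle>0,\qquad S_k=s_k/\sigma_k .$$

The line search and concavity give

$$\langle g_{k+1},s_k\rangle=0,\qquad f^*-f(x_k)\le\langle g_k,x^*-x_k\rangle. \tag{1}$$

A concave function with an $L$-Lipschitz gradient satisfies [14, Theorem 2.1.5]

$$f(x)\le f(y)+\langle\nabla f(y),x-y\rangle-|\nabla f(x)-\nabla f(y)|^2/2L .$$

Taking $x=x_k$ and $y=x_{k+1}$ shows that

$$\langle g_k,g_{k+1}\rangle=0\quad\text{implies}\quad f(x_{k+1})-f(x_k)\ge(|g_k|^2+|g_{k+1}|^2)/2L. \tag{2}$$

A rule is *convergent in value* on $E^n$ if $f(x_k)\to f^*$ for every infinite run on every smooth concave problem in $E^n$. Convergence in Zangwill's sense, with the optimal points as the solution set, implies convergence in value.

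## The Conjugate Rule

A rule is *conjugate* if, in every run on every strictly concave quadratic, $x_{k+1}$ maximizes $f$ on $x_0+\operatorname{span}\{g_0,\dots,g_k\}$. These points are the conjugate gradient iterates. Their gradients are mutually orthogonal, and $S_k=q_0+\dots+q_k$ [9].

**Lemma 1.** *Let $g_0,\dots,g_k\in E^n$ be nonzero and mutually orthogonal, and put $S_j=q_0+\dots+q_j$. Let $x_{j+1}=x_j+\sigma_jS_j$ for $j<k$, with any $x_0$ and any $\sigma_j>0$. Then the pairs $(x_j,g_j)$ begin the conjugate gradient run on a strictly concave quadratic, and the next step is a positive multiple of $S_k$. Hence a conjugate rule assigns only positive multiples of $S_k$ to the window $W_k$.*

*Proof.* Put $\sigma_k=1$, $x_{k+1}=x_k+S_k$ and $g_{k+1}=0$. The vectors $S_0,\dots,S_k$ are a basis of $\operatorname{span}\{g_0,\dots,g_k\}$. Define a linear map $A$ on this span by $AS_j=(g_j-g_{j+1})/\sigma_j$, and let $A$ be the identity on the orthogonal complement.

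Since $\langle g_i,S_j\rangle$ is $1$ for $i\le j$ and $0$ for $i>j$, we have $\langle AS_i,S_j\rangle=\delta_{ij}/\sigma_i$. Thus $A$ is symmetric and positive definite. The quadratic

$$Q(x)=\langle g_0,x-x_0\rangle-\tfrac12\langle A(x-x_0),x-x_0\rangle$$

has gradient $g_j$ at $x_j$. As $g_{j+1}$ is orthogonal to $g_0,\dots,g_j$, the point $x_{j+1}$ is the unique maximizer of $Q$ on $x_0+\operatorname{span}\{g_0,\dots,g_j\}$. Q.E.D.

## Sufficient Conditions

Define a rule $D^*$ of memory $m$ as follows.

i) Take $d_0=g_0$.

ii) If $k\ge1$ and $g_k$ is orthogonal to all the earlier gradients in $W_k$, take $d_k=S_{k-1}+q_k$.

iii) Otherwise take $d_k=g_k$ if $\langle g_k,x_k\rangle\ge0$, and $d_k=-x_k$ if $\langle g_k,x_k\rangle<0$.

In case ii) we have $\langle g_k,d_k\rangle=1$, so that

$$S_k=S_{k-1}+q_k,\qquad |S_k|^2=|S_{k-1}|^2+|q_k|^2. \tag{3}$$

On a strictly concave quadratic, induction shows that ii) applies at every $k\ge1$. Hence $D^*$ is conjugate.

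**Theorem 1.** *If $n\le m+2$, the conjugate rule $D^*$ is convergent in value on $E^n$.*

*Proof.* Take an infinite run, and suppose that $f^*-f(x_k)\ge\delta>0$ for all $k$.

Call an index $j\ge1$ *anchored* if $\langle g_j,x_j\rangle\ge0$. For such an index (1) gives $\delta\le|g_j||x^*|$. Moreover $g_j$ is orthogonal to $g_{j-1}$ in case ii), and to $g_{j+1}$ in case iii). By (2),

$$|g_j|^2\le2L\,(f(x_{j+1})-f(x_{j-1})).$$

The right side tends to zero, so only finitely many indices are anchored.

If iii) is used at $k$, then either $k$ is anchored or $d_k=-x_k$. In the latter case $\langle g_{k+1},x_{k+1}\rangle=0$, and $k+1$ is anchored. Therefore ii) is used for all $k\ge k_0$, for some $k_0$. By (2) and (3), $g_k\to0$ and $|S_k|\to\infty$.

The origin plays no further part in the rule, so move it to $x^*$. Then $\langle g_k,x_k\rangle\le-\delta$, and $|x_k|\to\infty$. Put $u_k=g_k/|g_k|$ and $T_k=S_k/|S_k|$. By (3) there are angles $\theta_k\in(0,\pi/2)$ with

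$$T_k=\cos\theta_k\,T_{k-1}+\sin\theta_k\,u_k,\qquad |S_k|=|S_{k-1}|/\cos\theta_k. \tag{4}$$

For large $k$, the vector $u_k$ is orthogonal to $u_{k-1},\dots,u_{k-m}$ and to $T_{k-1}$. Hence it is orthogonal to $T_{k-1},\dots,T_{k-m-1}$. It follows that

$$T_{k-1},\ u_k,\ \dots,\ u_{k+m} \tag{5}$$

are orthonormal. This is impossible if $n<m+2$. So $n=m+2$, and (5) is a basis. The same orthogonality gives

$$\langle u_{k+i},x_k\rangle=\langle u_{k+i},x_{k+i}\rangle<0,\qquad 0\le i\le m+1. \tag{6}$$

It will next be shown that $T_{k-1}$ points almost directly away from $x^*$. Let $C$ be the set of limit points of $y_k=x_k/|x_k|$. For $j\ge k$, concavity gives $\langle g_k,x_j-x_k\rangle\ge0$. Hence $\langle u_k,e\rangle\ge0$ for every $e\in C$ and every $k$.

Choose $e_k\in C$ with $|y_k-e_k|\to0$. By (6),

$$-|y_k-e_k|\le\langle u_{k+i},y_k\rangle<0,\qquad 0\le i\le m.$$

Since (5) is a basis, $|\langle T_{k-1},y_k\rangle|\to1$. By (3), $\langle T_{k-1},e_k\rangle\ge-|S_{k_0}|/|S_{k-1}|$, and this bound tends to zero. Therefore

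$$\langle T_{k-1},y_k\rangle\to1. \tag{7}$$

Comparing the bases (5) for $k$ and $k+1$ yields

$$u_{k+m+1}=\pm(\cos\theta_k\,u_k-\sin\theta_k\,T_{k-1}).$$

Take the inner product with $x_k$. By (6) and (7), the sign is $+$ for all large $k$.

Now fix $e\in C$, and put $a_k=\langle u_k,e\rangle\ge0$ and $t_k=\langle T_k,e\rangle$. For large $k$,

$$a_{k+m+1}=a_k\cos\theta_k-t_{k-1}\sin\theta_k,\qquad t_{k-1}^2=1-(a_k^2+\dots+a_{k+m}^2). \tag{8}$$

By (7), $t_{k-1}\ge1/2$ for some arbitrarily large $k$. When this holds, (8) gives $a_{k+m+1}\le a_k$ and then $t_k^2\ge t_{k-1}^2$, while (4) gives $t_k\ge0$. So $t_k\ge1/2$ from some point on.

Then $\sin\theta_k\le2(a_k-a_{k+m+1})$, and summation gives $\sum\sin\theta_k<\infty$. By (4), $|S_k|$ is bounded. This is a contradiction. Q.E.D.

The next corollary shows that a little additional information can replace a long memory.

**Corollary 1-1.** *Let $m=1$, and allow the rule to use either*

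*a) the values $f(x_{k-1})$ and $f(x_k)$, or*

*b) the starting point $x_0$.*

*Then in every dimension there is a conjugate rule that is convergent in value.*

*Proof.* For b), place the origin at $x_0$ and add the requirement $\langle g_k,x_k\rangle\ge0$ to the test in ii). On quadratics it holds with equality. One of any two consecutive indices $k,k+1\ge2$ or $k=1,\ k+1=2$ is now anchored, so the first part of the preceding proof gives the result.

For a), add instead the requirement $f(x_k)-f(x_{k-1})\ge\sigma_{k-1}/2$. It too holds with equality on quadratics. Suppose that $f^*-f(x_k)\ge\delta>0$ for all $k$. As before, ii) is used for all large $k$, $g_k\to0$, and $|S_k|\to\infty$. In addition $\sum\sigma_k<\infty$.

Put $P_k=\langle S_k,x^*-x_k\rangle$. For large $k$, (1) and (3) give

$$P_{k+1}\ge P_k-\sigma_k|S_k|^2+\delta\,(|S_{k+1}|^2-|S_k|^2).$$

Sum this from an index beyond which the $\sigma_k$ total at most $\delta/4$. Since $|S_k|$ increases to infinity, $P_k\ge\delta|S_k|^2/2$ for large $k$. Then

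$$|x^*-x_{k+1}|^2-|x^*-x_k|^2=-2\sigma_kP_k+\sigma_k^2|S_k|^2\le0 .$$

So the run is bounded, and (1) contradicts $g_k\to0$. Q.E.D.

## The Divergence Conditions

We turn to the construction of problems on which a rule fails. Let $g_0,g_1,\dots$ be vectors and $d_0,d_1,\dots$ unit vectors in $E^n$, $n\ge2$. Three conditions will be imposed. They involve neither a function nor step lengths.

**Condition A.** For each $k$, $\;c_k=\inf_{j\ge k}\langle g_k,d_j\rangle>0$.

**Condition B.** There are integers $K\ge1$ and $r$ such that:

B-a) If $k<K$, then $\langle g_k,d_j\rangle=0$ for all $j<k$.

B-b) If $k\ge K$, there is an index $j(k)\ge0$, with $k-r\le j(k)\le k-2$, such that $\langle g_k,d_{j(k)}\rangle<0$ and $\langle g_k,d_j\rangle=0$ for $j(k)<j<k$.

**Condition C.** $G=\sum_k|g_k|<\infty$.

Thus each gradient favors every future direction, and opposes the last past direction to which it is not orthogonal.

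**Theorem 2.** *Under Conditions A, B and C there are steps $\tau_k>0$ and a concave $C^\infty$ function $f$ on $E^n$, with all derivatives of positive order bounded, such that the points $x_0=0$, $x_{k+1}=x_k+\tau_kd_k$ satisfy:*

*a) $\nabla f(x_k)=g_k$, and the Hessian of $f$ at $x_k$ is negative definite;*

*b) $f$ attains its maximum, which is $0$, while $f(x_k)\le-1$ for all $k$ and $|x_k|\to\infty$.*

*In particular, $x_k$ is the unique maximizer of $f$ on any affine set through $x_k$ that is orthogonal to $g_k$.*

*Proof.* Put $\gamma_k=|g_k|$ and

$$M=1+9G,\qquad R=M/\min_{k<K}c_k,\qquad x^*=Rd_K .$$

Choose $\tau_0,\tau_1,\dots$ in turn, so large that $c_i\tau_i\ge16G$ and

$$\tau_i|\langle g_k,d_i\rangle|\ge G(\tau_0+\dots+\tau_{i-1})+M+RG\qquad\text{whenever } k\ge K,\ j(k)=i .$$

Each $i$ involves only finitely many $k$, so this can be done.

For $l<k$ we have $\langle g_k,x_l-x_k\rangle=-\sum_{i=l}^{k-1}\tau_i\langle g_k,d_i\rangle$. This is zero if $k<K$ or $l>j(k)$. In the remaining case it is at least $M+RG$. Consequently

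$$\langle g_k,x_l-x_k\rangle\ge0\quad(l<k),\qquad \langle g_k,x^*-x_k\rangle\ge M. \tag{9}$$

For $k<K$ the second inequality follows from Condition A and the choice of $R$. For $k\ge K$ it follows by taking $l=0$.

Choose $\varepsilon_k\in(0,c_k/2]$ so small that $\varepsilon_k|z-x_k|\le\gamma_k$ for $z=x^*,x_0,\dots,x_{k-1}$. Define

$$v_k=-1-3\sum_{i\ge k}(\gamma_i+\gamma_{i+1}),\qquad h_k(x)=v_k+\langle g_k,x-x_k\rangle-\varepsilon_k|x-x_k| .$$

Each $h_k$ is concave and has Lipschitz constant $2\gamma_k$. Also $-1-6G\le v_k\le-1-3\gamma_k$.

We claim that

$$h_j(x_k)-v_k\ge2\gamma_j+2\gamma_k\quad(j\ne k),\qquad h_j(x^*)\ge2\gamma_j. \tag{10}$$

If $j>k$, then $v_j-v_k\ge3(\gamma_j+\gamma_k)$, and the first inequality follows from (9) and the choice of $\varepsilon_j$. If $j<k$, Condition A gives

$$h_j(x_k)-v_k\ge-6G+(c_j-\varepsilon_j)(\tau_j+\dots+\tau_{k-1})\ge2G\ge2\gamma_j+2\gamma_k .$$

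Finally, by (9), $h_j(x^*)\ge-1-6G+M-\gamma_j\ge2\gamma_j$.

Let $h=\min\{0,\inf_jh_j\}$. By (10), $h=h_k$ on the unit ball about $x_k$, and $h=0$ on the unit ball about $x^*$. In particular $h$ is finite, concave and Lipschitz.

Let $f=h*\rho$, where $\rho$ is an even $C^\infty$ probability density supported in the ball of radius $1/2$. Then $f$ is concave and $C^\infty$, and its derivatives of positive order are bounded. Also $f\le0=f(x^*)$.

Near $x_k$ we have $f=h_k*\rho$. Since $\rho$ is even, $\nabla f(x_k)=g_k$ and $f(x_k)\le v_k\le-1$. The Hessian at $x_k$ is

$$-\varepsilon_k\int\Big(I-\frac{yy^T}{|y|^2}\Big)\frac{\rho(y)}{|y|}\,dy ,$$

which is negative definite because $n\ge2$. By (9), $|x^*-x_k|\ge M/\gamma_k\to\infty$. The final assertion follows from a) and concavity. Q.E.D.

## Necessary Conditions for Convergence

It must now be shown that conjugate gradient directions can satisfy the divergence conditions while each gradient stays orthogonal to its $m$ predecessors.

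**Lemma 2.** *Let $m\ge0$. There are nonzero vectors $g_k\in E^{m+3}$ such that, with $S_k=q_0+\dots+q_k$,*

$$\langle g_k,S_{k-1}\rangle=0\quad(k\ge1),\qquad \langle g_k,g_j\rangle=0\quad(0<k-j\le m), \tag{11}$$

*and such that $g_k$ and $d_k=S_k/|S_k|$ satisfy Conditions A, B and C.*

*Proof.* Put $p=m+1$, $\lambda=2/3$ and

$$\alpha_i=\frac\pi3+\frac{\lambda^i}{10},\qquad \eta_i=\frac{\lambda^i}{300(p+1)} .$$

We move an orthonormal frame $(T,w_0,w_1,\dots,w_p)$ of $E^{m+3}$. Let $u_0=T_0$ be the initial value of $T$.

To *turn toward $w_l$ through $\theta$* is to make the replacement

$$(T,w_l)\ \leftarrow\ (\cos\theta\,T+\sin\theta\,w_l,\ \ \cos\theta\,w_l-\sin\theta\,T).$$

The turns are numbered $k=1,2,\dots$. For turn $k$, let $\theta_k$ be the angle, $u_k$ the old $w_l$, and $T_k$ the new $T$.

Cycle $i=0,1,\dots$ consists of three operations.

1. *Reverse and tilt:* $(w_0,w_1)\leftarrow(-\cos\eta_i\,w_0+\sin\eta_i\,w_1,\ \ \cos\eta_i\,w_1+\sin\eta_i\,w_0)$.
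2. Make a *large turn* toward $w_0$ through $\alpha_i$.
3. Make *small turns* toward $w_1,\dots,w_p$, in that order, each through $\eta_i$.

Put $q_0=u_0$, $q_k=|S_{k-1}|\tan\theta_k\,u_k$ and $g_k=q_k/|q_k|^2$. By induction $S_k=|S_k|T_k$ and $|S_k|=|S_{k-1}|/\cos\theta_k$. Thus $d_k=T_k$.

*Condition C.* Each large turn at least doubles $|S_k|$. In cycle $i$, therefore, $|q_k|\ge2^i\eta_i$, and $|g_k|\le300(p+1)(3/4)^i$.

*Equation (11) and Condition B.* While a vector $w_l$ remains unchanged in the frame, it is orthogonal to the current $T$ and to every other frame vector that is used as a $u_j$. This gives B-a) with $K=p+2$, and (11) for $k<K$.

Now let $k$ be a turn toward $w_l$, $l\ge2$, in a later cycle. Then $u_k$ was created by turn $k-p-1$ and has been unchanged since. So it is orthogonal to $u_{k-p},\dots,u_{k-1}$ and to $T_{k-p-1},\dots,T_{k-1}$. Its inner product with $T_{k-p-2}$ is $-\sin\theta_{k-p-1}<0$.

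Next let $t$ be a large turn in a later cycle, and consider $w_0$ and $w_1$ just before the tilt. They were created by turns $t-p-1$ and $t-p$, respectively. Both are orthogonal to $u_{t-m},\dots,u_{t-1}$ and to $T_{t-p},\dots,T_{t-1}$. Moreover,

$$\langle w_0,T_{t-p-1}\rangle=0,\qquad \langle w_1,T_{t-p-1}\rangle=-\sin\theta_{t-p}<0 .$$

Each of $u_t$ and $u_{t+1}$ is a combination of $w_0$ and $w_1$ with a positive coefficient on $w_1$. Also $u_{t+1}$ is orthogonal to $u_t$ and $T_t$. This proves (11) and B-b), with $j(t)=j(t+1)=t-p-1$ and $r=p+2$.

*Condition A.* Each operation multiplies the matrix whose columns are the frame, on the right, by an orthogonal matrix. The first operation of a cycle is the reversal $w_0\leftarrow-w_0$ followed by a rotation through $\eta_i$. Suppose that, from some moment in cycle $i$ onward, all rotations through the angles $\eta_l$ are deleted. Every later $T_j$ then changes by at most

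$$\sum_{l\ge i}(p+1)\eta_l=\lambda^i/100 .$$

After the deletion, $T$ merely swings back and forth in one plane.

Make the deletion just before the large turn $k$ of cycle $i$. Measured from $T_{k-1}$ toward $u_k$, the successive angles of $T$ become

$$\alpha_i,\qquad \alpha_i-\alpha_{i+1},\qquad \alpha_i-\alpha_{i+1}+\alpha_{i+2},\qquad\dots$$

Since the $\alpha_l$ decrease, these all lie between $\alpha_i-\alpha_{i+1}=\lambda^i/30$ and $\alpha_i<\pi/2$. Hence, for the true frame,

$$\langle u_k,T_j\rangle\ge\sin(\lambda^i/30)-\lambda^i/100>0,\qquad j\ge k. \tag{12}$$

Making the deletion at the very start shows in the same way that

$$\langle T_k,T_j\rangle\ge\cos\alpha_0-2/100>1/3\qquad\text{for all } k,j. \tag{13}$$

These two estimates settle the large turns and $k=0$.

For the small turns, fix $j$. We show by downward induction on $k\le j$ that

$$\langle u_k,T_j\rangle\ge\tfrac13\sin\theta_k. \tag{14}$$

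Let $w$ be the frame vector created by turn $k$, so that $u_k=\cos\theta_k\,w+\sin\theta_k\,T_k$. By (13) it is enough to prove $\langle w,T_j\rangle\ge0$. If $w$ is still in the frame just after turn $j$, this inner product is zero.

Otherwise there are two cases. If turn $k$ was toward $w_l$ with $l\ge2$, then $w=u_{k+p+1}$ with $k+p+1\le j$, and the induction hypothesis applies. If it was toward $w_1$, then $k+p\le j$ and

$$w=\sin\eta\,u_{k+p}+\cos\eta\,u_{k+p+1},$$

where $\eta$ is the angle of the next tilt. The first term has a positive inner product with $T_j$, by (12). The inner product of the second term is zero if $j=k+p$, and is positive by the induction hypothesis if $j>k+p$. This proves (14), and with it Condition A. Q.E.D.

**Theorem 3.** *Let $m\ge1$ and $n\ge m+3$. There are a smooth concave problem on $E^n$, with a $C^\infty$ objective $f$, and an infinite sequence $x_0,x_1,\dots$ such that*

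$$f(x_k)\le f^*-1\ \text{ for all } k,\qquad |x_k|\to\infty,\qquad \sum_k|\nabla f(x_k)|<\infty ,$$

*and such that every conjugate rule of memory $m$ has this sequence as its only run from $x_0$.*

*Consequently a conjugate rule of memory $m\ge1$ that is convergent in value on $E^n$ exists if and only if $n\le m+2$.*

*Proof.* Regard the vectors of Lemma 2 as lying in $E^n$, and apply Theorem 2. The steps have the form $s_k=\sigma_kS_k$ with $\sigma_k>0$. By (11) and the last assertion of Theorem 2, $x_{k+1}$ is the unique maximizer of $f$ on the ray from $x_k$ along $S_k$. It remains to show that a conjugate rule assigns only positive multiples of $S_k$ to $W_k$.

For $k\le m$ this is Lemma 1. For $k>m$, put $a=k-m$. By (11), the $m+2$ nonzero vectors $S_{a-1},g_a,\dots,g_k$ are mutually orthogonal. Place before the window the fictitious pair

$$x'=x_a-S_{a-1},\qquad g'=S_{a-1}/|S_{a-1}|^2 .$$

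Since $g'/|g'|^2=S_{a-1}$, the list

$$(x',g'),\ (x_a,g_a),\ \dots,\ (x_k,g_k)$$

satisfies the hypotheses of Lemma 1, with partial sums $S_{a-1},\dots,S_k$. Its last $m+1$ pairs are exactly $W_k$. The rule must therefore return a positive multiple of $S_k$.

The final statement follows on combining this with Theorem 1. Q.E.D.

Assuming compact level sets does not restore a uniform error bound.

**Corollary 3-1.** *Let $m\ge1$ and $n\ge m+3$. There are constants $L$ and $R$ with the following property. For every $N$ there is a concave $C^\infty$ function $F$ on $E^n$, with compact upper level sets, an $L$-Lipschitz gradient and a maximizer within distance $R$ of $x_0$, on which every conjugate rule of memory $m$ gives $F(x_N)\le\max F-1$.*

*Proof.* Put $F(x)=f(x)-\psi(|x-x^*|)$. Here $\psi$ is a $C^\infty$ function with $0\le\psi''\le1$, which tends to infinity and vanishes on $[0,\,1+\max_{k\le N}|x_k-x^*|]$. The subtracted term is convex, and its Hessian has norm at most $1$. Since $F\le f$, with equality near $x^*,x_0,\dots,x_N$, the maximum value and the first $N$ steps are unchanged. Q.E.D.

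In practice it is the storage of vectors that is limited, and scalars cost nothing. Define a *coefficient rule* of memory $m$ as one that forms $d_k$ as a linear combination of the gradients and steps in $W_k$. The coefficients may depend in any way on the Gram matrices of these vectors in all of $W_0,\dots,W_k$, and hence also on $k$. The prescription must be the same in every dimension.

**Corollary 3-2.** *A coefficient rule of memory $m$ that is conjugate in every dimension generates the sequence of Theorem 3.*

*Proof.* Suppose it has generated $x_0,\dots,x_k$, with $k\ge1$; the first step is along $g_0$ in any case. By (11), for indices $i,j$ in a common window,

$$\langle g_i,g_j\rangle=\delta_{ij}|g_i|^2,\qquad \langle g_i,S_j\rangle=\begin{cases}1&i\le j\\0&i>j,\end{cases}\qquad \langle S_i,S_j\rangle=\sum_{l\le\min(i,j)}|q_l|^2 .$$

Choose mutually orthogonal $g'_0,\dots,g'_k\in E^{k+1}$ with $|g_j'|=|g_j|$, and apply Lemma 1 with the same $\sigma_j$. The resulting quadratic run has the same Gram matrix in every window, so the rule chooses the same coefficients for it.

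On that run $d_k'$ is a positive multiple of $s'_{k-1}/\sigma_{k-1}+q'_k$. A linear relation among vectors is determined by their Gram matrix. Hence $d_k$ is the same multiple of $S_k$. Q.E.D.

## Application of the Divergence Conditions

To apply Theorem 3 one need only inspect what an algorithm stores and what it does on quadratics. Line searches are exact throughout this section.

### The Conjugate Gradient Formulas

These methods take $d_0=g_0$ and $d_k=g_k+\beta_kd_{k-1}$. By (1), $\langle g_k,d_k\rangle=|g_k|^2$. So $d_{k-1}=|g_{k-1}|^2S_{k-1}$ can be recovered from a window of memory one.

Any formula for $\beta_k$ in terms of $g_{k-1},g_k,d_{k-1},s_{k-1}$ that has the usual value on quadratics thus defines a conjugate rule of memory one. This covers the formulas of Hestenes and Stiefel [9], Fletcher and Reeves [7], Polak and Ribière [16], Dai and Yuan [4], and Hager and Zhang [8]. It also covers their truncations at zero, hybrids that select among them, and Powell's restart upon loss of orthogonality between successive gradients [17]. All of these fail on the same function of four variables.

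The Fletcher–Reeves formula gives $S_k=S_{k-1}+q_k$ whether or not the gradients are orthogonal. Lemma 2 with $m=0$ and Theorem 2 therefore show that it already fails in three variables.

### The Limited Memory BFGS Algorithm

This method [15], applied to $-f$, builds its matrix from the last $m$ pairs $(s_j,\ g_j-g_{j+1})$. Let its initial matrix be $\mu_kI$, with $\mu_k>0$ computed from the window.

Along a conjugate gradient run on a quadratic, $g_k$ is orthogonal to every stored step and to every stored gradient difference except the last. The update then gives

$$d_k=\mu_k|g_k|^2(S_{k-1}+q_k).$$

So the method is a conjugate rule of memory $m$, and it fails in $m+3$ variables.

### The Memory Gradient Algorithms

The methods of Miele and Cantrell [12] and Cragg and Levy [3] maximize $f$ exactly over $x_k+V_k$, where $V_k$ is spanned by $g_k$ and the last $m$ steps. They are not direction rules, but the same example applies. By (11), $g_{k+1}$ is orthogonal to $V_k$, and $V_k$ contains $S_k$. By Theorem 2, $x_{k+1}$ is the unique maximizer on $x_k+V_k$.

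These methods therefore fail in $m+3$ variables, although each of their steps gains at least as much as Cauchy's. Adding $g_{k-1},\dots,g_{k-m+1}$ to $V_k$ changes nothing.

### Other Algorithms

Nothing is asserted here about inexact line searches, restarts on a fixed schedule, or full matrix variable metric methods. The example is established for one starting point, not for an open set of them. Its steps are very long and gain very little, which is what the test in Corollary 1-1 a) detects.

The rule $D^*$ uses an exact orthogonality test and refers to the origin. It serves to locate the threshold and is not proposed for computation. It has been proved convergent in value, which is weaker than convergence in Zangwill's sense.

## Conclusion

For conjugate gradient methods with exact line searches, Zangwill's Condition I cannot be obtained from smoothness, concavity and the existence of a solution. Nor can it be obtained by improving the formula, so long as the formula is exact on quadratics, sees only the recent points and gradients, and has memory $m\le n-3$. The cause is the property these methods share: a short window cannot distinguish a quadratic from a problem on which the values stall. Convergence in value becomes possible with memory $n-2$, with function values, or with the starting point.
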